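\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\en}{\mathtt{MaxEn}}
\newcommand{\ro}{\mathtt{RouteEn}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\def\Pr{\mathbf{Pr}}

\begin{document}

\title{The Curse of Correlation Is Quadratic:\\ Non-Adaptive Surveillance in Spatio-Temporal Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Dughmi, Tambe and Noronha showed that a defender with limited resources cannot avoid correlating the protection of different targets, and proposed max-entropy patrols as a remedy. We determine how much \emph{any} remedy can achieve in the worst case. We consider zero-sum spatio-temporal security games in which a foiled attack pays nothing, and an attacker who observes $m$ targets, chosen in advance, before attacking a later one. We construct four-layer games in which these observations multiply the defender's optimal loss by about $m^2/4$, whatever strategy she plays. This is tight up to a constant: in every game, a variant of entropy maximization keeps the factor at most $2m^2+1$, whereas a careless implementation can lose $2^m$. If attacks occur only in the last time layer, the worst-case factor is exactly $m+1$, and the original max-entropy strategy guarantees it for every undominated marginal vector. For attacks at any time, that strategy loses $O(m^3)$ on such vectors, and it can lose $\Omega(m^2)$ even when another implementation of the same vector loses almost nothing. The upper bounds come from writing coverage probabilities as intersection numbers on a projective variety.
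\end{abstract}

\section{Introduction}
In a spatio-temporal security game, a defender sends patrollers along random paths through space and time, and an attacker looks for an unprotected target. If the attacker watches a few targets first, he learns something about the rest of the patrol. Xu, Dughmi, Tambe and Noronha \cite{XDTN} call this the \emph{Curse of Correlation} (CoC). They show that some information always leaks when resources are fully used. As a remedy they propose $\en$, the mixed strategy of maximum entropy among those with the desired marginal coverage, and they support it by experiments.

Neither the curse nor the remedy comes with a bound on utility. An attacker who watches $m$ targets may see $2^m$ different outcomes, so he can multiply the defender's loss by at most $2^m$. Against a strategy of small support he may achieve this. How much of this factor is inevitable, and how much of it does entropy maximization remove?

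We answer these questions for zero-sum games in which a foiled attack pays nothing and the $m$ monitored targets are fixed in advance. First, we construct games with four time layers in which \emph{every} defender strategy loses a factor arbitrarily close to
\[
L_m=\lfloor (m+2)^2/4\rfloor .
\]
Second, we show that $\en$ can lose this same factor needlessly, in games where another implementation of the same marginal vector loses almost nothing. Third, we prove that the inevitable loss is never more than quadratic. A variant of $\en$, which we call $\ro$, loses at most $2m^2+1$ regardless of the numbers of targets, time layers and patrollers. The same proof bounds the loss of $\en$ by $O(m^3)$. For attacks in the last time layer, which is the order of play in the spatio-temporal experiments of \cite{XDTN}, we get an exact answer: $\en$ loses at most $m+1$, and no method has a better worst-case guarantee. The table lists the worst-case factors.

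\begin{center}
\begin{tabular}{lcc}
\hline
 & attack in the last layer & attack in any layer\\
\hline
best strategy & $m+1$ & between $L_m$ and $2m^2+1$\\
$\en$ (undominated marginals) & $m+1$ & between $L_m$ and $(m+1)(4m^2+1)$\\
arbitrary implementation & $2^m$ & $2^m$\\
\hline
\end{tabular}
\end{center}

A marginal vector is undominated if no coverage probability can be raised without lowering another. Every game has an optimal vector of this kind. Section \ref{sec:needed} shows that the loss can be exponential without this condition, and also if the attacker chooses the monitored targets adaptively.

\vspace{2mm}
\noindent {\bf Related Work.} Apart from \cite{XDTN}, the closest work is that of Xu et al.\ \cite{Xu15}, who study one leaking target with no scheduling constraints. They prove hardness results and a guarantee for independent sampling, and they ask whether max-entropy sampling has a provable guarantee. Our bounds are of a different type from theirs, since they measure the defender's loss as the number of leaking targets grows. Alon et al.\ \cite{Alon} study the leakage of several bits in normal-form games, which lack the flow structure that we use. We know of no earlier bound for spatio-temporal games that is polynomial in $m$ and independent of the size of the game.

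Correlations in max-entropy distributions have also been studied in combinatorics. Kahn and Kayll \cite{KK} prove approximate independence for random matchings whose marginals are bounded away from the constraints of the matching polytope. Without scheduling constraints, our bound $m+1$ can be deduced from the stochastic covering property of strongly Rayleigh measures \cite{PP}. That argument does not extend even to two time layers, where transversal matroids arise, because these need not be Rayleigh \cite{CW}. Huh, Schr\"oter and Wang \cite{HSW}, and recently Huh, Micha{\l}ek, Wang and Xiao \cite{HMWX}, use Hodge theory and intersection theory to bound the probability that a random matroid basis contains a given set. We share their viewpoint and use the reverse Khovanskii--Teissier inequality \cite{LX,JL}. However, we must control all $2^m$ observations at once, each paired with a different target. For this we adapt the volume-maximization argument of Kiefer and Wolfowitz \cite{KW}, and we switch matchings along alternating paths as in \cite{JSV}. A deterministic analogue of our quadratic bound is the fact that unique shortest paths have $O(m^2)$ traces on $m$ vertices (see \cite{Bodwin}).

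\section{Preliminaries}
We use the spatio-temporal model of \cite{XDTN}. The targets are the nodes of a graph $G=(V,E)$ with time layers $V_1,\dots,V_T$, and the edges are feasible moves from one layer to the next. Layers can be padded to equal size with isolated nodes. The defender has $k$ patrollers. A \emph{schedule} consists of $k$ paths from $V_1$ to $V_T$, which may share nodes, and a \emph{pure strategy} is the set of nodes covered by a schedule. Under a mixed strategy $\bp$, let $X_v\in\{0,1\}$ indicate that $v$ is covered.

\vspace{1mm}
\noindent {\bf Marginal Vectors.} The strategy $\bp$ \emph{implements} the vector $\bx$ with $x_v=\Pr(X_v=1)$. We write $\en(\bx)$ for the implementation of $\bx$ with the largest Shannon entropy. An implementable $\bx$ is \emph{undominated} if no other implementable $\bx'$ satisfies $\bx'\ge\bx$. This holds, for example, if $\bx$ sums to $k$ in every layer, as in air marshal scheduling. By compactness, every implementable vector lies below an undominated one.

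\vspace{1mm}
\noindent {\bf Surveillance.} Each target $v$ has a reward $r_v\ge0$. An attack on $v$ pays $r_v$ if $v$ is uncovered and $0$ otherwise, and the defender loses the same amount. After a shift, this includes zero-sum games with a common penalty for being caught. An attacker who observes a set $M$ and then attacks in a disjoint set $J$ obtains
\[
U(\bp;M,J)=\sum_{\sigma\in\{0,1\}^M}\ \max_{j\in J}\ r_j\,\Pr(X_M=\sigma,\ X_j=0).
\]
Let $U_m(\bp)$ be the maximum of $U(\bp;M,V_t\cup\dots\cup V_T)$ over all times $t$ and all $M\subseteq V_1\cup\dots\cup V_{t-1}$ with $|M|\le m$. Let $U_m^{\last}(\bp)$ be the same maximum with $t=T$, and let $\OPT_m=\min_{\bp}U_m(\bp)$. Thus $U_0(\bp)=\max_v r_v(1-x_v)$ is the usual loss without surveillance, and $U_0(\bp)\le U_m(\bp)\le 2^mU_0(\bp)$.

\section{Lower Bounds on the Curse of Correlation}\label{sec:lower}
We begin with a simple air marshal example.

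\begin{proposition}\label{prop:linear}
There is a two-layer game with $\OPT_0=1/(m+1)$ in which $U_m^{\last}(\bp)=1$ for every $\bp$.
\end{proposition}
\begin{proof}
Take $m+1$ disjoint round trips and $m$ marshals. Return flights have reward $1$ and outbound flights have reward $0$. Some trip is always unprotected, and without surveillance it is optimal to choose it uniformly. An attacker who watches $m$ outbound flights can always identify an unprotected trip.
\end{proof}

\subsection{A Quadratic Loss That No Strategy Avoids}
To lose more, we arrange the valuable targets in a grid and force one of them to be uncovered. Its row is revealed by the earlier movement of a vacancy. Its column is revealed by a relief patroller who is already on the way to fill that vacancy.

A \emph{pointer graph} is a layered directed graph whose first layer is a single root and whose last-layer nodes carry labels. A \emph{branch} is a path from the root to the last layer, and its label is that of its last node. Let $G_1,G_2$ be pointer graphs with $\ell$ layers and with labels in $[n_1]$ and $[n_2]$. Let $W_1,\dots,W_\ell$ be the layers of $G_1$. Append the layer $W_{\ell+1}=[n_1]\times[n_2]$, with an arc from each node labelled $a$ to every pair $(a,b)$. We call the elements of $W=W_1\cup\dots\cup W_{\ell+1}$ \emph{cells}.

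For $\epsilon\in(0,1)$, the game $\Gamma(G_1,G_2)$ has $T=\ell+2$ layers and $k=|W|$ patrollers, and is defined as follows.
\begin{itemize}
\item Each cell $c$ gives a target $(t,c)$ for every $t\in[T]$, and a patroller may always stay in its cell. For every arc $c\to c'$ with $c\in W_t$ and $t\le\ell$, a patroller may also move from $(t,c')$ to $(t+1,c)$. Patrollers move against the arcs, so a vacancy moves along them.
\item Layers $1,\dots,\ell$ also contain a copy of $G_2$, whose arcs are feasible moves. From a last-layer node $u$ of $G_2$ with label $b$, a patroller moves to a new node $(\ell+1,u)$, and from there to any $(T,(a,b))$ with $a\in[n_1]$.
\item The \emph{prime} targets are $(\ell+1,c)$ for $c\in W_{\ell+1}$, and have reward $1$. The \emph{guards} are the root of $G_2$ and all $(t,c)$ with $c\notin W_t$, where $W_T=\emptyset$. Each has reward $g/\epsilon$, where $g$ is the number of guards. All other rewards are $0$.
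\end{itemize}

\begin{lemma}\label{lem:pointer}
The schedules that cover all guards are in one-to-one correspondence with the pairs of a branch $c_1,\dots,c_\ell$ of $G_1$ and a branch of $G_2$. In such a schedule no two patrollers meet, and the covered nodes of $G_2$ are those of its branch. The uncovered targets of the form $(t,c)$ with $c\in W$ are $(1,c_1),\dots,(\ell,c_\ell)$ and the prime target $(\ell+1,(a,b))$, where $a,b$ are the labels of the two branches.
\end{lemma}
\begin{proof}
Layers $1$ and $T$ have exactly $k$ guards each, so each of these guards holds exactly one patroller. Hence exactly one patroller, the relief patroller, follows a branch of $G_2$. For $t\le\ell$, no move enters or leaves a cell of $W_t$ after time $t+1$. So each such cell holds exactly one patroller at time $t+1$.

We claim that at each time $t\le \ell+1$, one cell $c_t\in W_t$ is empty and every other cell holds one patroller. This is true for $t=1$. Between times $t\le\ell$ and $t+1$, the only moves between cells go from $W_{t+1}$ to $W_t$. By the previous paragraph, exactly one such move is made, and it enters $c_t$. It vacates a successor $c_{t+1}$ of $c_t$, which proves the claim.

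The first coordinate of $c_{\ell+1}$ is the label $a$ of $c_\ell$. Only the relief patroller can fill $c_{\ell+1}$ at time $T$, so its second coordinate is $b$. Conversely, for any pair of branches these moves are feasible and cover all guards.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $m\ge1$ and $\epsilon\in(0,1)$, there is a game with four time layers and $O(m^2)$ targets in which $\OPT_0\le 1/L_m$ and $\OPT_m\ge1-\epsilon$.
\end{theorem}
\begin{proof}
Let $n_1=\lfloor m/2\rfloor+1$ and $n_2=\lceil m/2\rceil+1$, so that $n_1n_2=L_m$. Let $G_i$ consist of a root and $n_i$ leaves with distinct labels. In $\Gamma(G_1,G_2)$, the uniform mixture of the schedules in Lemma \ref{lem:pointer} has $U_0=1/L_m$.

Now take any strategy $\bp$. If with probability more than $\epsilon$ some guard is uncovered, then a fixed guard is uncovered with probability more than $\epsilon/g$, and $U_m(\bp)\ge U_0(\bp)>1$. Otherwise, the attacker monitors all but one of the targets $(2,c)$ with $c\in W_2$, and all but one of the leaves of $G_2$. These are $n_1+n_2-2=m$ targets in layer $2$. Whenever all guards are covered, they determine both branches, and hence an uncovered prime target in layer $3$. So $U_m(\bp)\ge1-\epsilon$.
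\end{proof}

\subsection{When Maximizing Entropy Creates the Curse}
In the games above, $\en$ does badly because every strategy does. Next we show that it can suffer the same losses when they are avoidable.

\begin{theorem}\label{thm:avoidable}
Let $m\ge1$ and $\epsilon\in(0,1)$. For each of the following statements, there are a game with at most six layers, an undominated vector $\bx$ and an implementation $\bp$ of $\bx$ that satisfy it.
\begin{enumerate}
\item[(a)] $U_m(\en(\bx))\ge1-\epsilon$, while $U_0(\bp)=1/L_m$ and $U_m(\bp)\le 1/L_m+\epsilon$.
\item[(b)] $U_m^{\last}(\en(\bx))\ge1-\epsilon$, while $U_0(\bp)=1/(m+1)$ and $U_m(\bp)\le 1/(m+1)+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $Q\ge m/\epsilon$. Let $P_n$ be the pointer graph with the four layers $\{\text{root}\}$, $[n]$, $[n]\times[Q]$ and $[n]\times[Q]$. The root points to every $i$, and $i$ points to every $(i,s)$. A node $(i,s)$ of the third layer points to $(i',s')$ if $i'=i$ or $s'=s$. The label of $(i',s')$ is $i'$.

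For (a), take $\Gamma(P_{n_1},P_{n_2})$ with $n_1,n_2$ as in Theorem \ref{thm:lower}. Let $\bx$ be the marginal vector of the uniform distribution on pairs of branches. It sums to $k$ in every layer, so it is undominated. Every implementation of $\bx$ covers all guards, and distinct pairs of branches cover distinct sets. By Lemma \ref{lem:pointer}, this uniform distribution is therefore $\en(\bx)$. A uniform branch of $P_n$ has a label different from its second node with probability $(n-1)/(Q+n-1)$. Monitoring $m$ targets of layer $2$ reveals the second nodes of both branches. The attacker thus finds the uncovered prime target with probability at least $1-m/Q\ge1-\epsilon$.

To define $\bp$, choose the two branches independently as follows. Draw $i,i'\in[n]$ and $s\in[Q]$ independently and uniformly, and use the branch through $i$, $(i,s)$ and $(i',s)$. Like a uniform branch, it visits a uniform node of each layer, so $\bp$ implements $\bx$. Only prime targets are worth attacking, and $U_0(\bp)=1/(n_1n_2)$. The statuses in layers $1$ and $2$ are independent of the uncovered prime target. Each target in layers $3$ and $4$ has a default status from which it departs with probability at most $1/Q$. Replacing the attacker's observations in these two layers by their defaults changes his choice with probability at most $m/Q$. Hence $U_m(\bp)\le1/(n_1n_2)+\epsilon$.

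For (b), take $n_1=m+1$ and $n_2=1$, and delete layer $T$, so that the prime targets lie in the last layer. The proof of Lemma \ref{lem:pointer} used layer $T$ only to keep patrollers from meeting and to determine $b$. Here $b=1$. Also, patrollers never meet in an implementation of $\bx$, because $\bx$ sums to $k$ in every layer. So the same argument applies.
\end{proof}

\section{The Curse Is at Most Quadratic}\label{sec:upper}
In this section we show that Proposition \ref{prop:linear} cannot be improved at all, and that Theorem \ref{thm:lower} can be improved by at most a constant factor. Fix an arbitrary game and an undominated vector $\bx$, and let $F=\{v:x_v<1\}$.

\subsection{Patrols as Perfect Matchings}
Call a schedule \emph{tidy} if it covers every node outside $F$ and visits every node of $F$ at most once.

\begin{lemma}\label{lem:tidy}
Every pure strategy in the support of an implementation of $\bx$ comes from a tidy schedule.
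\end{lemma}
\begin{proof}
Choose a schedule for each pure strategy in the support. All of them cover $V\setminus F$. Their average is a flow of value $k$, with some load $f_v\ge x_v$ at each node $v$. By the integrality of flows, it is a convex combination of integral flows of value $k$ whose load at each $v$ is $\lfloor f_v\rfloor$ or $\lceil f_v\rceil$. This mixture covers $v$ with probability $\min(1,f_v)\ge x_v$. If one of the chosen schedules visited some $v\in F$ twice, then $\min(1,f_v)>x_v$, and $\bx$ would be dominated.
\end{proof}

We encode tidy schedules in a bipartite graph $B$. First replace each node outside $F$ by $k$ copies that inherit its edges. One copy is \emph{mandatory} and the others are \emph{optional}. The $d$ \emph{columns} of $B$ are the nodes of this enlarged graph together with $k$ sinks. Let $N(u)$ be the set of successors of a node $u$, or the set of sinks if $u$ is in the last layer. The \emph{rows} of $B$ are as follows.
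\begin{itemize}
\item Each $v\in F$ has a row $v^0$ adjacent only to column $v$, and a row $v^1$ adjacent to $N(v)$.
\item There are $d-|F|$ \emph{fixed} rows. Of these, $k$ are sources, adjacent to the whole first layer. In addition, each copy $u$ has a row adjacent to $N(u)$, and also to column $u$ if $u$ is optional.
\end{itemize}
For $\xi\in\{0,1\}^F$, let $R(\xi)$ consist of the fixed rows and the rows $v^{\xi_v}$ for $v\in F$. Given a perfect matching of $R(\xi)$ to the columns, discard the nodes whose row is matched to their own column. The remaining nodes form $k$ disjoint paths from the sources to the sinks. These give a tidy schedule with $X_F=\xi$. Conversely, a tidy schedule gives such a matching, by sending the paths that visit a node outside $F$ through distinct copies, one of them mandatory. Thus $R(\xi)$ has a perfect matching if and only if some tidy schedule has $X_F=\xi$.

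\begin{definition}
Take the max-entropy distribution over pairs consisting of a vector $\xi$ and a perfect matching of $R(\xi)$, subject to $\mathbf{E}[\xi_v]=x_v$ for all $v\in F$. The strategy $\ro(\bx)$ draws such a pair and plays the corresponding schedule.
\end{definition}

The constraints are feasible by Lemma \ref{lem:tidy}, and $\ro(\bx)$ implements $\bx$. When $\bx$ sums to $k$ in every layer, $\ro$ simply maximizes the entropy of the schedule rather than that of the covered set. Like $\en$, it does not depend on $m$ or on which targets are monitored.

\begin{theorem}\label{thm:upper}
Let $\bx$ be an undominated marginal vector of a spatio-temporal security game, and let $m\ge1$.
\begin{enumerate}
\item[(a)] If $\bp$ is $\en(\bx)$ or $\ro(\bx)$, then $U_m^{\last}(\bp)\le(m+1)\,U_0^{\last}(\bp)$.
\item[(b)] If $\bp=\ro(\bx)$, then $U_m(\bp)\le(2m^2+1)\,U_0(\bp)$.
\item[(c)] If $\bp=\en(\bx)$, then $U_m(\bp)\le(m+1)(4m^2+1)\,U_0(\bp)$.
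\end{enumerate}
In particular, every game satisfies $\OPT_m\le(2m^2+1)\,\OPT_0$.
\end{theorem}

Part (a) and Theorem \ref{thm:avoidable}(b) also determine an approximation ratio. For undominated vectors and attacks in the last layer, the worst-case ratio between $\en(\bx)$ and the best implementation of $\bx$ is exactly $m+1$.

\subsection{Two Inequalities for Intersection Numbers}
We treat both strategies together. For a set $R$ of $d$ rows, let $h(R)$ be either the number of its perfect matchings (the \emph{counting case}, for $\ro$) or the indicator that it has one (the \emph{indicator case}, for $\en$).

We need a few standard facts from algebraic geometry \cite{Laz}. On an irreducible complex projective variety of dimension $d$, the nef real divisor classes form a convex cone. The intersection product of $d$ classes is a real number. It is symmetric and multilinear, nonnegative on nef classes, and positive on ample classes. A nef class plus an ample class is ample. The one deeper fact that we use is the reverse Khovanskii--Teissier inequality.

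\begin{lemma}[\cite{LX,JL}]\label{lem:rkt}
Let $1\le s\le d$. Let $\Omega$ and $y$ be nef classes, $A$ a product of $s-1$ nef classes, and $C$ a product of $d-s$ nef classes. Then
\[
(\Omega^sC)\,(yAC)\ \le\ s\,(y\,\Omega^{s-1}C)\,(\Omega AC).
\]
\end{lemma}

The case $s=1$ is trivial, and the case $s=d$ is \cite[Theorem 3.5]{JL}. The general case follows by approximating the factors of $C$ by multiples of very ample classes and restricting to a general complete intersection. It is also contained in \cite[Corollary 1.4]{HMWX}. The next lemma records two known constructions; for the second, see \cite{AB}.

\begin{lemma}\label{lem:rep}
Consider a bipartite graph with $d$ columns in which some $d$ rows have a perfect matching. In both cases, there are nef classes $H_e$ on a variety of dimension $d$, one for each row $e$, such that $\prod_{e\in R}H_e=h(R)$ for every set $R$ of $d$ rows. Moreover, $H_e^2=0$ if $e$ has only one neighbor. In the indicator case, $H_e^2=0$ for all $e$.
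\end{lemma}
\begin{proof}
In the counting case, take $(\mathbb{P}^1)^d$, and let $\eta_i$ be the pullback of the class of a point from the $i$-th factor. Then $\eta_i^2=0$ and $\eta_1\cdots\eta_d=1$. So a product of $d$ linear combinations of the $\eta_i$ is the permanent of their coefficient matrix. Let $H_e$ be the sum of $\eta_i$ over the neighbors $i$ of $e$.

In the indicator case, let $\Phi$ be a complex matrix with generic entries at the edges of the graph and zeros elsewhere. Its minor on the rows $R$ is nonzero exactly when $h(R)=1$. Take the closure of the column space of $\Phi$ in a product of copies of $\mathbb{P}^1$, one for each row. Let $H_e$ be the pullback of the class of a point from factor $e$. Then $\prod_{e\in R}H_e$ is the degree of the projection to the factors in $R$. This projection is birational if the minor is nonzero, and has a lower-dimensional image otherwise.
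\end{proof}

Our first inequality bounds a sum over observations $\sigma$ by a dimension, no matter how many observations and targets there are.

\begin{lemma}\label{lem:design}
Let $1\le s\le d$, and let $C$ be a product of $d-s$ nef classes. Let $(y_j)$ be a finite family of nef classes, and let $(A_\sigma)$ be a finite family of products of $s-1$ nef classes. If $\sum_\tau y_jA_\tau C>0$ for every $j$, then
\[
\sum_\sigma\ \max_j\ \frac{y_jA_\sigma C}{\sum_\tau y_jA_\tau C}\ \le\ s .
\]
\end{lemma}
\begin{proof}
The left side is continuous in all the classes, so we may assume that they are ample. Scale each $y_j$ so that $\sum_\tau y_jA_\tau C=1$. Let $\Omega$ maximize $\Omega^sC$ over the convex hull of the $y_j$. Then $\Omega^sC>0$ and $\sum_\sigma\Omega A_\sigma C=1$. The derivative of the objective at $\Omega$ in the direction $y_j-\Omega$ is at most zero, so $y_j\Omega^{s-1}C\le\Omega^sC$. Lemma \ref{lem:rkt} now gives $y_jA_\sigma C\le s\,\Omega A_\sigma C$ for all $j$ and $\sigma$. Take the maximum over $j$ and sum over $\sigma$.
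\end{proof}

Our second inequality is a quantitative exchange property. Let $K_s=1$ in the counting case and $K_s=s$ in the indicator case.

\begin{lemma}\label{lem:exchange}
Take the classes constructed in Lemma \ref{lem:rep}. Let $e_1,\dots,e_s$ and $f_1,\dots,f_s$ be rows, and let $C$ be a product of $d-s$ nonnegative combinations of the $H_e$. Then
\[
(H_{e_1}\cdots H_{e_s}C)\,(H_{f_1}\cdots H_{f_s}C)\ \le\ K_s\sum_{i=1}^s\,(H_{f_i}H_{e_2}\cdots H_{e_s}C)\,\Big(H_{e_1}\prod_{l\ne i}H_{f_l}\;C\Big).
\]
\end{lemma}
\begin{proof}
In the counting case, regard every factor as a separate row with nonnegative edge weights. The left side is the total weight of the pairs $(\mu,\mu')$ of perfect matchings in which $\mu$ uses the $e_i$ and the rows of $C$, and $\mu'$ uses the $f_i$ and the rows of $C$. In the multigraph $\mu\cup\mu'$, the rows $e_i$ and $f_i$ have degree one and all other vertices have degree two. The path starting at $e_1$ enters rows only along edges of $\mu'$, so it ends at some $f_i$. Exchanging $\mu$ and $\mu'$ along this path gives a pair of the same weight that is counted by the $i$-th term on the right. Repeating the exchange recovers $(\mu,\mu')$, so the map is injective.

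In the indicator case, write the $i$-th term of the sum as $b_ic_i$, with the factors in the order displayed. For $\delta>0$, set $w_i=c_i+\delta$, $w=\prod_iw_i$ and $\Omega=\sum_iw_iH_{f_i}$. Since $H_{f_i}^2=0$,
\[
\Omega^sC=s!\,w\,(H_{f_1}\cdots H_{f_s}C),\qquad H_{e_1}\Omega^{s-1}C=(s-1)!\,w\sum_i\frac{c_i}{w_i}\ \le\ s!\,w .
\]
Apply Lemma \ref{lem:rkt} with $y=H_{e_1}$ and $A=H_{e_2}\cdots H_{e_s}$. It bounds the left side of the claimed inequality by $s\,\Omega AC=s\sum_iw_ib_i$. Now let $\delta\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}
\noindent {\bf Reduction to Product Form.} For $\lambda\in\mathbb{R}_{>0}^F$, let $\bp_\lambda$ be the mixed strategy that covers $V\setminus F$ and has
\[
\Pr(X_F=\xi)\ \propto\ h(R(\xi))\prod_{v\in F}\lambda_v^{\xi_v}.
\]
By Lemma \ref{lem:tidy}, $\en(\bx)$ maximizes entropy over the vectors $\xi$ with $h(R(\xi))>0$. A max-entropy distribution with given marginals has product form on the smallest face of the marginal polytope that contains those marginals (see \cite{SV}). Multiply the weights by $e^{\theta\langle u,\xi\rangle}$, where $u$ exposes this face, and let $\theta\to\infty$. This shows that $\en(\bx)$ is a limit of strategies $\bp_\lambda$ in the indicator case. Likewise, $\ro(\bx)$ is such a limit in the counting case. Both sides of (a), (b) and (c) are continuous in $\bp$, so it suffices to prove them for $\bp_\lambda$.

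Fix disjoint sets $M$ and $J$. Targets outside $F$ are always covered and our bounds increase with $m$, so we may assume that $M\subseteq F$ and $|M|=m\ge1$. We may also delete from $J$ the targets that are always covered, and assume that some target remains. Then $U(\bp_\lambda;M,J)\le\Lambda\cdot U(\bp_\lambda;\emptyset,J)$, where
\[
\Lambda=\sum_{\sigma\in\{0,1\}^M}\ \max_{j\in J}\ \Pr(X_M=\sigma\mid X_j=0).
\]
It remains to bound $\Lambda$. This quantity does not involve the rewards, and its logarithm is known as maximal leakage \cite{IWK}.

Given classes from Lemma \ref{lem:rep}, put $H_v^0=H_{v^0}$, $H_v^1=\lambda_vH_{v^1}$ and $D_v=H_v^0+H_v^1$ for $v\in F$. This rescaling does not affect Lemma \ref{lem:exchange}. For $I\subseteq F$ and $\sigma\in\{0,1\}^I$, define
\[
A_\sigma=\prod_{v\in I}H_v^{\sigma_v},\qquad C_I=\prod_{e\text{ fixed}}H_e\ \prod_{v\in F\setminus I}D_v .
\]
Thus $C_I$ is a product of $d-|I|$ nef classes. Since the row $j^0$ has only one neighbor,
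\begin{equation}\label{eq:square}
H_j^0D_j=H_j^0H_j^1 .
\end{equation}

\vspace{1mm}
\noindent {\bf Attacks in the Last Layer.} Suppose $J\subseteq V_T$. Let $B^+$ be $B$ with one more sink column, adjacent to the same rows as the other sinks, and let $h^+$ be its matching function. For $j\in J$, the row $j^1$ is adjacent exactly to the sinks, and the sinks are interchangeable. So whenever $\xi_j=0$,
\[
h^+\big(R(\xi)\cup\{j^1\}\big)=\gamma\,h(R(\xi)),
\]
where $\gamma=k+1$ in the counting case and $\gamma=1$ in the indicator case. In particular, Lemma \ref{lem:rep} applies to $B^+$. Use its classes, which lie on a variety of dimension $d+1$. Expanding $C_M$ and using \eqref{eq:square}, we get
\[
H_j^0A_\sigma C_M=\gamma\,\lambda_j\sum_{\xi:\ \xi_M=\sigma,\ \xi_j=0}h(R(\xi))\prod_{v\in F}\lambda_v^{\xi_v}.
\]
This is $\Pr(X_M=\sigma\mid X_j=0)$ times a positive factor that does not depend on $\sigma$. The product $C_M$ has $(d+1)-(m+1)$ factors and does not depend on $j$. Lemma \ref{lem:design} with $y_j=H_j^0$ gives $\Lambda\le m+1$, which proves (a).

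\vspace{1mm}
\noindent {\bf Attacks in Any Layer.} Now use the classes of $B$ itself. Rescale the class of one source row so that the number $C_\emptyset$ equals $1$. Then
\begin{equation}\label{eq:prob}
\Pr(X_I=\sigma)=A_\sigma C_I\qquad\text{for all }I\subseteq F\text{ and }\sigma\in\{0,1\}^I .
\end{equation}
Lemma \ref{lem:design} does not apply directly, because $C_{M\cup\{j\}}$ depends on $j$. We remove this dependence by two exchanges.

Fix $j\in J$, and write $y=H_j^0$, $z=H_j^1$, $C=C_{M\cup\{j\}}$ and $q=\Pr(X_j=0)>0$. For $\sigma\in\{0,1\}^M$ and $a\in M$, let $\sigma_{-a}$ be the restriction of $\sigma$ to $M\setminus\{a\}$. Given $\sigma,\tau\in\{0,1\}^M$, apply Lemma \ref{lem:exchange} with $e_1=j^1$, after moving the common factors of $A_\sigma$ and $A_\tau$ into $C$. Here $s\le m+1$, so
\[
(zA_\tau C)(yA_\sigma C)\le K_{m+1}\Big[(yA_\tau C)(zA_\sigma C)+\sum_{a:\,\tau_a\ne\sigma_a}(H_a^0H_a^1A_{\tau_{-a}}C)\,(yzA_{\sigma_{-a}}C)\Big].
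\]
For $a\in M$ and $\rho\in\{0,1\}^{M\setminus\{a\}}$, define
\[
\alpha_{aj}=H_a^0H_a^1\,C_{\{a,j\}},\qquad \beta_{aj}(\rho)=yzA_\rho C,\qquad \bar\beta_{aj}=\sum_\rho\beta_{aj}(\rho)=yz\,C_{\{a,j\}} .
\]
Summing the last inequality over $\tau$ and using \eqref{eq:prob} gives
\[
(1-q)\,\Pr(X_M=\sigma,X_j=0)\le K_{m+1}\Big[q\,\Pr(X_M=\sigma,X_j=1)+\sum_{a\in M}\alpha_{aj}\,\beta_{aj}(\sigma_{-a})\Big].
\]
Add $q\,\Pr(X_M=\sigma,X_j=0)$ to both sides and divide by $q$. Since $K_{m+1}\ge1$, we obtain
\begin{equation}\label{eq:first}
\Pr(X_M=\sigma\mid X_j=0)\le K_{m+1}\Big[\Pr(X_M=\sigma)+\sum_{a\in M}\frac{\alpha_{aj}\,\beta_{aj}(\sigma_{-a})}{q}\Big].
\end{equation}

Next apply Lemma \ref{lem:exchange} with $s=2$ to the rows $j^1,j^0$ and $a^0,a^1$, with the common factor $C_{\{a,j\}}$. By \eqref{eq:prob},
\begin{equation}\label{eq:second}
\bar\beta_{aj}\,\alpha_{aj}\le K_2\sum_{i\in\{0,1\}}\Pr(X_a=i,X_j=0)\,\Pr(X_a=1-i,X_j=1)\le K_2\,q .
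\end{equation}
So the term of $a$ in \eqref{eq:first} is at most $K_2\,\beta_{aj}(\sigma_{-a})/\bar\beta_{aj}$. If $\bar\beta_{aj}=0$, the term vanishes, and we read this ratio as $0$.

By \eqref{eq:square}, $\beta_{aj}(\rho)=H_j^0A_\rho C_M$. Here $A_\rho$ has $m-1$ factors, $C_M$ has $d-m$ factors, and neither depends on $j$. Lemma \ref{lem:design} with $s=m$ therefore shows that, for each $a\in M$,
\begin{equation}\label{eq:third}
\sum_\rho\ \max_{j\in J}\ \frac{\beta_{aj}(\rho)}{\bar\beta_{aj}}\le m .
\end{equation}
Finally, take the maximum over $j$ in \eqref{eq:first} and sum over $\sigma$. There are $m$ choices of $a$, and each $\rho$ arises from two vectors $\sigma$. By \eqref{eq:second} and \eqref{eq:third},
\[
\Lambda\le K_{m+1}\,(1+2K_2\,m^2).
\]
This is $2m^2+1$ in the counting case and $(m+1)(4m^2+1)$ in the indicator case, which proves (b) and (c). For the last claim of the theorem, apply (b) to an undominated vector that attains $\OPT_0$. \qed

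\section{When the Curse Is Exponential}\label{sec:needed}
Theorem \ref{thm:upper} assumes a particular implementation, an undominated marginal vector and non-adaptive monitoring. None of the three can simply be dropped.

\begin{proposition}\label{prop:needed}
Let $m\ge4$ be even and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] In some two-layer game, an undominated vector has an implementation $\bp$ with $U_0(\bp)=2^{-m}$ and $U_m^{\last}(\bp)=1$.
\item[(b)] In some two-layer game with $\OPT_0=1/\binom{m}{m/2}$, there is a vector attaining $\OPT_0$ all of whose implementations have $U_m^{\last}=1$.
\item[(c)] In some game with $\OPT_0\le2^{-m}$, an attacker who chooses each of $m$ monitored targets after seeing the earlier ones obtains at least $1-\epsilon$ against every strategy.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a) and (b), the rewards are $0$ on $V_1$ and $1$ on $V_2$, and $k=|V_2|-1$. Hence $\OPT_0\ge1/|V_2|$.

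(a) Let $V_2=\{0,1\}^m$. Let $V_1$ consist of $m$ pairs $\{u_{i,0},u_{i,1}\}$ and $k-m$ further nodes, and allow all moves. Draw $\sigma\in\{0,1\}^m$ uniformly. Cover the nodes $u_{i,\sigma_i}$, the further nodes, and $V_2\setminus\{\sigma\}$. The marginals sum to $k$ in both layers, and watching one node of each pair reveals $\sigma$.

(b) Let $V_1=[m]$. Let $V_2$ have a node $v_I$ for each $I\subseteq[m]$ of size $m/2$, reachable exactly from the nodes of $I$. For each $I$, there is a pure strategy that leaves exactly $I\cup\{v_I\}$ uncovered. Indeed, every other $v_{I'}$ can be reached from outside $I$, and every $i\notin I$ is then used, since some $I'$ has $I'\setminus I=\{i\}$. Let $\bx$ be the marginal vector of the uniform mixture of these strategies. It attains $\OPT_0$.

In any implementation of $\bx$, the number of uncovered nodes of $V_2$ is at least one and has mean one, so it is always one. Hence at most $m/2$ nodes of $V_1$ are uncovered. Since the mean is $m/2$, they always form a set $I$ of exactly this size. The attacker watches $V_1$ and attacks $v_I$.

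(c) Take $\Gamma(G_1,G_2)$, where $G_1$ is a complete binary tree of depth $m$ with distinct labels and $G_2$ is a path. By Lemma \ref{lem:pointer}, $\OPT_0\le2^{-m}$. As in Theorem \ref{thm:lower}, we may assume that all guards are covered with probability at least $1-\epsilon$. In that event, an attacker who knows $c_t$ learns $c_{t+1}$ by watching one child of $c_t$ at time $t+1$. After $m$ observations he knows the uncovered prime target.
\end{proof}

\section{Conclusions}
We have shown that, in zero-sum spatio-temporal games where a foiled attack pays nothing, $m$ targets monitored non-adaptively cost the defender a factor $\Theta(m^2)$ in the worst case. For attacks in the last layer the factor is exactly $m+1$, and the max-entropy strategy of \cite{XDTN} has the best possible worst-case guarantee, provided that it is applied to an undominated marginal vector. Two gaps remain. Our bounds on the general factor differ asymptotically by a constant factor of $8$. Also, for attacks at arbitrary times we place the worst case of $\en$ only between $\Omega(m^2)$ and $O(m^3)$. We leave open whether maximizing the entropy of the covered set is asymptotically as safe as maximizing the entropy of the routes.

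\begin{thebibliography}{99}
\bibitem{Alon} N. Alon, Y. Emek, M. Feldman, and M. Tennenholtz. Adversarial leakage in games. \emph{SIAM J. Discrete Math.}, 27, 2013.
\bibitem{AB} F. Ardila and A. Boocher. The closure of a linear space in a product of lines. \emph{J. Algebraic Combin.}, 43, 2016.
\bibitem{Bodwin} G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. arXiv:2401.15781, 2024.
\bibitem{CW} Y. Choe and D. G. Wagner. Rayleigh matroids. \emph{Combin. Probab. Comput.}, 15, 2006.
\bibitem{HMWX} J. Huh, M. Micha{\l}ek, B. Wang, and J. Xiao. Correlation inequalities for volume polynomials. arXiv:2610.34562, 2026.
\bibitem{HSW} J. Huh, B. Schr\"oter, and B. Wang. Correlation bounds for fields and matroids. \emph{J. Eur. Math. Soc.}, 24, 2022.
\bibitem{IWK} I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
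\bibitem{JSV} M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, 51, 2004.
\bibitem{JL} C. Jiang and Z. Li. Algebraic reverse Khovanskii--Teissier inequality via Okounkov bodies. \emph{Math. Z.}, 2023. arXiv:2112.02847.
\bibitem{KK} J. Kahn and P. M. Kayll. On the stochastic independence properties of hard-core distributions. \emph{Combinatorica}, 17, 1997.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem{Laz} R. Lazarsfeld. \emph{Positivity in Algebraic Geometry I}. Springer, 2004.
\bibitem{LX} B. Lehmann and J. Xiao. Correspondences between convex geometry and complex geometry. \emph{\'Epijournal G\'eom. Alg\'ebrique}, 1, 2017.
\bibitem{PP} R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.}, 23, 2014.
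\bibitem{SV} M. Singh and N. K. Vishnoi. Entropy, optimization and counting. In \emph{STOC}, 2014.
\bibitem{XDTN} H. Xu, S. Dughmi, M. Tambe, and V. L. Noronha. Mitigating the curse of correlation in security games by entropy maximization. arXiv:1703.03912, 2017.
\bibitem{Xu15} H. Xu, A. X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi, and M. Tambe. Security games with information leakage: Modeling and computation. In \emph{IJCAI}, 2015. arXiv:1504.06058.
\end{thebibliography}

\end{document}
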